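\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\begin{frontmatter}
\title{Peeling without a hierarchy: recovery of matrices with unknown
low-rank blocks from matrix-vector multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The peeling algorithm recovers a hierarchical matrix from a few
matrix-vector products by descending its cluster tree. We show that
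such recovery is possible even when no tree exists. Suppose only that
an $n\times n$ matrix can be covered by blocks of rank at most $r$,
with each row and column meeting at most $s$ blocks. The blocks are
unknown and may overlap and cross. We recover the matrix from
$\Or(rs^2\log^6 n)$ products, with test vectors drawn in advance, in
$n^{2r+\Or(1)}$ operations. With unlimited computation,
$\Or(rs\log^6 n)$ products suffice, which is optimal up to the
logarithmic factor. Approximately low-rank blocks are allowed. In
particular, polylogarithmically many products determine the sum of any
fixed number of hierarchical matrices with unrelated, unknown
geometries.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies the following question. Lin, Lu and Ying \cite{LLY}
construct an $\mathcal{H}$-matrix $G$ from polylogarithmically many
calls to a black box for $G$ and $G^{\TT}$ (\textsf{matvec}s). They use
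three facts about its blocks: the blocks have low rank, each row meets
few of them, and they are arranged along a known tree. The tree
dictates both the test vectors and the order of peeling. Are the first
two facts enough?

\begin{defn}
An \emph{$(r,s,\delta)$-cover} of a matrix $X$ is a family of nonempty
blocks $I_\alpha\times J_\alpha$, where $I_\alpha$ and $J_\alpha$ are
arbitrary sets of rows and columns, such that
\begin{itemize}
\item every entry lies in at least one block;
\item every row lies in at most $s$ of the sets $I_\alpha$, and every
  column in at most $s$ of the sets $J_\alpha$;
\item $\norm{X(I_\alpha,J_\alpha)-L_\alpha}_{\max}\le\delta$ for some
  $L_\alpha$ of rank at most $r$.
\end{itemize}
Here $\norm{\cdot}_{\max}$ is the largest absolute value of an entry.
\end{defn}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le r,s\le n$. There is a randomized algorithm that
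draws $\Or(rs^2\log^6n)$ test vectors, knowing only $n,r,s$, and has
the following property. Let $G\in\mathbb{R}^{n\times n}$ have an
$(r,s,\delta)$-cover. Given $\delta$ and the products of $G$ and
$G^{\TT}$ with the test vectors, the algorithm computes in
$n^{2r+\Or(1)}$ operations a matrix $\widehat G$ such that
\[
\norm{G-\widehat G}_{\max}\le n^{\Or(\log n)}\,\delta
\]
with probability $1-\Or(1/n)$. In particular, recovery is exact when
$\delta=0$. If the number of operations is unrestricted, the same
accuracy is reached with $\Or(rs\log^6n)$ test vectors.
\end{theorem}

The algorithm is told nothing about the blocks. Even an adaptive
algorithm needs $\Omega(rs)$ products when $2\le s$ and $rs\le n$
(Proposition~\ref{prop:lower}). The running time is polynomial for
fixed $r$ and every $s$, and quasi-polynomial for polylogarithmic $r$.
The output is the array of entries, not a list of blocks.

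\subsection{Motivation and applications}

A black box is often assembled from parts that live on different
geometries. The covariance matrix of an additive Gaussian process, for
example, is a sum of kernels in different coordinates, and each term is
hierarchical in its own ordering of the data. The sum need not be
hierarchical in any ordering. In Section~\ref{sec:examples} we exhibit
a sum of two one-dimensional Green's functions for which every exact
format based on a cluster tree has $rs=\Omega(n^{1/6})$. The same
matrix has a cover with $r=2$ and $s=\Or(\log^2n)$.

Covers, unlike trees, survive sums and entrywise products, because one
can intersect the blocks. The $\mathcal{H}^1$-matrices of \cite{LLY}
have $s=\Or(\log n)$ and blocks of rank $\Or(\log\varepsilon^{-1})$ at
tolerance $\varepsilon$. Hence the error factor in
Theorem~\ref{thm:main} costs only $\Or(\log^2n)$ in the rank. We obtain
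polylogarithmic \textsf{matvec} counts for all such combinations
(Corollary~\ref{cor:sum}).

The theorem also bears on a general question in \cite{LLY}, namely
which assumptions make a matrix recoverable from its products. It gives
a sufficient condition that involves no geometry, together with one
distribution of test vectors for all matrices that satisfy it.

\subsection{Sparse recovery algorithm}\label{sec:sparse}

The products enter our algorithm only through the following known
result. Let $\tail_D(y)$ be the Euclidean distance from $y$ to the set
of vectors with at most $D$ nonzero entries. There are a random matrix
$\Omega$ of size $n\times\Or(D\log n)$ and a polynomial-time decoder
that maps $y^{\TT}\Omega$ to a vector $\widehat y$ and a number $\nu$.
For each fixed $y\in\mathbb{R}^n$, with probability at least
$1-n^{-4}$,
\begin{equation}\label{eq:sparse}
\norm{y-\widehat y}_2\le C\tail_D(y),\qquad
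\tfrac12\norm{y-\widehat y}_2\le\nu\le2\norm{y-\widehat y}_2 .
\end{equation}
The first bound is the $\ell_2/\ell_2$ guarantee of Count-Sketch
\cite{CCF,GI}. For the second, append $\Or(\log n)$ independent
Gaussian columns and use them to estimate the norm of $y-\widehat y$.
We call $\Omega$ a \emph{sketching matrix}. One product $G\Omega$
sketches all rows of $G$ at once.

\subsection{Top-down construction without a tree}

We first describe the idea informally, for blocks of rank one. Suppose
that a random subset of the rows and a random subset of the columns are
already known. If a known nonzero entry $(i_0,j_0)$, with known row and
column, lies in the same block as $(i,j)$, then
\[
G(i,j)=G(i,j_0)\,G(i_0,j)/G(i_0,j_0).
\]
Each of the up to $n^2$ choices of $(i_0,j_0)$ thus proposes a value
for $G(i,j)$. Most proposals are wrong, and the right choice varies
with $(i,j)$.

However, the right choice is constant on blocks. An online learning
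rule exploits this without locating the blocks. When it is run through
a matrix entry by entry, it makes only about $s^2\log n$ wrong guesses
per row on average. A leave-one-out argument transfers this bound to
the unknown entries. The guessed matrix therefore differs from $G$ by a
matrix most of whose rows are sparse, and \eqref{eq:sparse} corrects
those rows. We peel them off and repeat on the rest.

The known rows and columns are obtained in the same way from smaller
random subsets. A chain of nested random subsets thus takes the place
of the levels of the tree.

\subsection{Related works}

Peeling \cite{LLY} has been refined by graph coloring \cite{LM1} and
turned into a near-optimal approximation algorithm for HODLR matrices
\cite{Chen}. Other black-box methods treat HSS matrices \cite{LM2,HT}
and $\mathcal{H}^2$-matrices \cite{Yes}. These methods take the cluster
tree as input. The geometry-oblivious FMM \cite{GOFMM} builds a tree
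from access to entries, but does not guarantee accuracy and cost
together. General families of low-rank blocks go back to the mosaic
approximations of Tyrtyshnikov \cite{Tyr}.

The closest general result known to us is that of Amsel et al.\
\cite{Amsel}. They find a near-optimal approximation from any finite
family $\mathcal F$ with $\widetilde{\Or}(\sqrt{\log\abs{\mathcal F}})$
adaptive products, by a search through $\mathcal F$. For a net of our
class, this means $\widetilde{\Or}(\sqrt{nrs})$ products and
exponential time. Their approximation factor is a constant, which is
much better than ours. Our count is polylogarithmic in $n$, our test
vectors are nonadaptive, and our time is polynomial for fixed $r$.
Musco and Ramesh \cite{MR} characterize, up to a logarithm, the number
of products needed for a known sparsity pattern by its degeneracy. Our
alternation between rows and columns is in that spirit.

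Several ingredients are borrowed. Cross approximation and maximal
volume are from \cite{GTZ}, and the leverage argument in
Lemma~\ref{lem:cross} is from \cite{Cohen}. Lemma~\ref{lem:select}
adapts the matrix Winnow algorithm \cite{War}, as used for online
matrix prediction in \cite{HKS,HPP}, to a choice among many real-valued
candidates. The leave-one-out principle is from \cite{HLW}. Random
rounding as a way to remove dependence between recursive calls is from
\cite{SZ}. The new point is that online selection among cross
approximations can replace knowledge of the blocks.

\section{Algorithm}

Sections~\ref{sec:cross} and \ref{sec:select} prepare a method for
guessing a matrix from some of its rows and columns.
Sections~\ref{sec:outline} and \ref{sec:details} prove the first part
of Theorem~\ref{thm:main}, and Section~\ref{sec:variant} proves the
second.

\subsection{Setup and notations}

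We count exact arithmetic operations, comparisons and floors of real
numbers. The letter $C$ denotes absolute constants. A \emph{$p$-sample}
of a set contains each element independently with probability $p$.
Covers pass to submatrices. Also, if $\norm{X-G}_{\max}\le w$, then an
$(r,s,\delta)$-cover of $G$ is an $(r,s,\delta+w)$-cover of $X$.

In Sections~\ref{sec:cross} and \ref{sec:select}, $X$ is a fixed matrix
on $A\times B$, with $\abs A,\abs B\le n$, that has an
$(r,s,\delta)$-cover. We set $\mu=r\delta$ and $\tau=9r^2n\delta$.

\subsection{Cross approximations}\label{sec:cross}

Let $P$ and $P'$ be independent $p$-samples of $A$ and $B$. A
\emph{candidate} is a pair $e=(I,J)$ with $I\subset P$, $J\subset P'$
and $\abs I,\abs J\le r$. The number $N$ of candidates is at most
$(n+1)^{2r}$. With $M=X(I,J)$, define
\[
X_e=X(A,J)\,Z\,X(I,B),\qquad Z=(M^{\TT}M+\mu^2\Id)^{-1}M^{\TT}.
\]
We take $Z=M^\dagger$ if $\delta=0$, and $X_e=0$ if $I$ or $J$ is
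empty. All the $X_e$ can be computed from the rows $P$ and the columns
$P'$.

\begin{lemma}\label{lem:cross}
There are sets $I'_\alpha\subset I_\alpha$, $J'_\alpha\subset J_\alpha$
and candidates $e(\alpha)$, depending on $P$ and $P'$, such that
$\abs{X_{e(\alpha)}-X}\le\tau$ on $I'_\alpha\times J'_\alpha$. The set
$U$ of entries that lie in no $I'_\alpha\times J'_\alpha$ satisfies
$\EE\abs U\le2rs(\abs A+\abs B)/p$.
\end{lemma}

\begin{proof}
Fix $\alpha$ and write $L=L_\alpha$. Let $I'_\alpha$ consist of those
$i\in I_\alpha$ for which $L(i,:)$ is a combination of the rows
$L(k,:)$, $k\in(P\cap I_\alpha)\setminus\{i\}$, with a coefficient
vector of Euclidean norm at most $1$. Define $J'_\alpha$ in the same
way from $P'$.

Let $\Pi$ be the orthogonal projector onto the column space of
$L(P\cap I_\alpha,:)$. For $i\in P\cap I_\alpha$,
\[
(1-\Pi_{ii})L(i,:)=\sum_{k\ne i}\Pi_{ik}L(k,:),\qquad
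\sum_{k\ne i}\Pi_{ik}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
Hence $\Pi_{ii}\le1/2$ implies $i\in I'_\alpha$. As $\tr\Pi\le r$, at
most $2r$ elements of $P$ lie in $I_\alpha\setminus I'_\alpha$. The
event $i\in I'_\alpha$ is independent of the event $i\in P$, so
$p\,\EE\abs{I_\alpha\setminus I'_\alpha}\le2r$. The same holds for
columns, and therefore
\[
\EE\abs U\le\frac{2r}{p}\sum_\alpha(\abs{I_\alpha}+\abs{J_\alpha})
\le\frac{2rs}{p}(\abs A+\abs B).
\]

Among the rows of $L(P\cap I_\alpha,:)$, choose a basis $I$ of maximal
volume. By Cramer's rule, each of these rows is a combination of the
basis with coefficients in $[-1,1]$. So every $i\in I'_\alpha$
satisfies $L(i,:)=x^{\TT}L(I,:)$ with $\norm x_2\le K:=\sqrt{rn}$.
Choose $J$ likewise, so that every $j\in J'_\alpha$ satisfies
$L(:,j)=L(:,J)y$ with $\norm y_2\le K$. Put $e(\alpha)=(I,J)$. Then
$L(i,j)=x^{\TT}L(I,J)y$, which settles the case of empty $I$ or $J$.

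Otherwise $\norm{M-L(I,J)}_2\le\mu$, and so
\[
X(i,J)=x^{\TT}M+u^{\TT},\qquad X(I,j)=My+v,\qquad
\norm u_2,\norm v_2\le2K\mu .
\]
If $\delta=0$, the identity $MZM=M$ gives
$X_{e(\alpha)}(i,j)=X(i,j)$. If $\delta>0$, the singular value
decomposition of $M$ shows that
\[
\norm{MZ}_2\le1,\quad\norm{ZM}_2\le1,\quad
\norm Z_2\le\frac1{2\mu},\quad\norm{MZM-M}_2\le\frac\mu2 .
\]
Expanding $(x^{\TT}M+u^{\TT})Z(My+v)$ gives
$\abs{X_{e(\alpha)}(i,j)-x^{\TT}My}\le7K^2\mu$. Finally,
$\abs{x^{\TT}My-X(i,j)}\le K^2\mu+\delta\le2K^2\mu$, and
$9K^2\mu=\tau$.
\end{proof}

\subsection{Selection among the candidates}\label{sec:select}

Fix $P,P'$ and let $T\subset A$, $S\subset B$.
Algorithm~\ref{alg:select} visits the entries of $T\times S$ in
lexicographic order and guesses each one before reading it. A guess
that is off by more than $\tau$ is a \emph{miss}. For each candidate
the algorithm keeps a symmetric matrix $\Theta_e$, indexed by the
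disjoint union $T\sqcup S$, whose coordinate vectors we denote by
$b_i$ and $b_j$. We write $\operatorname{sgn}_\vartheta$ for the sign
function with $\operatorname{sgn}_\vartheta(0)=\vartheta$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set $\lambda=1/(2s)$ and $\Theta_e=0$ for all $e$;
\FOR{$(i,j)\in T\times S$ in lexicographic order}
\STATE Compute $W_e$ with $\norm{W_e-\exp\Theta_e}_2\le n^{-2}$ for all
$e$;
\STATE Guess a value $v$ such that, for some $\vartheta\in[-1,1]$,
\[\textstyle\sum_eW_e(i,j)\operatorname{sgn}_\vartheta(X_e(i,j)-v)=0;\]
\IF{$\abs{X(i,j)-v}>\tau$}
\STATE Set $\sigma=\operatorname{sgn}(X(i,j)-v)$ and
$F=b_ib_j^{\TT}+b_jb_i^{\TT}$;
\STATE For all $e$, set
$\gamma_e=\sigma\operatorname{sgn}_\vartheta(X_e(i,j)-v)$ and add
$\lambda\gamma_eF-\lambda^2F^2$ to $\Theta_e$;
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Guess the entries of $X(T,S)$ one at a time}
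\label{alg:select}
\end{algorithm}

Line 4 has a solution even though the weights may be negative. Let $v$
run through the distinct values $X_e(i,j)$ in increasing order, and at
each value let $\vartheta$ decrease from $1$ to $-1$. The sum then
moves continuously from $\sum_eW_e(i,j)$ to its negative. We take the
first zero, so the algorithm is deterministic.

\begin{lemma}\label{lem:select}
The number of misses of Algorithm~\ref{alg:select} is at most
\[
2s^2(\abs T+\abs S)\ln(3nN)+2\abs{U\cap(T\times S)} .
\]
\end{lemma}

\begin{proof}
For $\abs x\le\lambda\le1/2$ we have $\exp(x-\lambda^2)\le1+x$. Since
$F$ has eigenvalues $0$ and $\pm1$, it follows that
$\exp(\lambda\gamma_eF-\lambda^2F^2)\preceq\Id+\lambda\gamma_eF$. The
Golden--Thompson inequality states that
$\tr\exp(H+H')\le\tr(\exp H\exp H')$ for symmetric $H,H'$. Together
these show that a miss increases $\sum_e\tr\exp\Theta_e$ by at most
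\[
2\lambda\sum_e\gamma_e(\exp\Theta_e)(i,j)
\le2\lambda\sum_e\gamma_eW_e(i,j)+Nn^{-2}=Nn^{-2},
\]
where the equality comes from line 4. The sum of traces starts at no
more than $2nN$, and there are at most $n^2$ misses. Thus
$\Theta_e\preceq\ln(3nN)\,\Id$ throughout.

Let $z_\alpha$ be the indicator vector of
$(I'_\alpha\cap T)\sqcup(J'_\alpha\cap S)$. Then
\begin{equation}\label{eq:phi}
\Phi:=\sum_\alpha z_\alpha^{\TT}\Theta_{e(\alpha)}z_\alpha
\le s(\abs T+\abs S)\ln(3nN).
\end{equation}
A miss at $(i,j)$ changes $\Phi$ by
\[
2\lambda\sum_\alpha\gamma_{e(\alpha)}z_\alpha(i)z_\alpha(j)
-\lambda^2\sum_\alpha\bigl(z_\alpha(i)+z_\alpha(j)\bigr).
\]
The subtracted term is at most $2s\lambda^2=\lambda$. If
$z_\alpha(i)z_\alpha(j)=1$, then $X_{e(\alpha)}(i,j)$ is within $\tau$
of $X(i,j)$. It therefore lies strictly on the same side of $v$ as
$X(i,j)$, and $\gamma_{e(\alpha)}=1$. So a miss outside $U$ raises
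$\Phi$ by at least $\lambda$, and a miss in $U$ lowers it by at most
$\lambda$. Since $\Phi$ starts at $0$, the claim follows from
\eqref{eq:phi}.
\end{proof}

We now apply the algorithm to entries that have not been seen. Let $T$
and $S$ be $p$-samples of $A$ and $B$, independent of each other and of
$P,P'$. For $(i,j)\in A\times B$, define $h(i,j)$ as the guess made at
$(i,j)$ by Algorithm~\ref{alg:select} on
$(T\cup\{i\})\times(S\cup\{j\})$. Every other entry of this grid lies
in a row of $T$ or a column of $S$.

\begin{prop}\label{prop:guess}
The matrix $h$ can be computed from the rows $P\cup T$ and the columns
$P'\cup S$ of $X$. With $\kappa=Crs^2\log n$, it satisfies
\[
\EE\,\#\{(i,j):\abs{h(i,j)-X(i,j)}>\tau\}
\le\kappa(\abs A+\abs B)/p .
\]
\end{prop}

\begin{proof}
Condition on $P,P'$. The value $h(i,j)$ depends only on
$T\setminus\{i\}$ and $S\setminus\{j\}$, so it is independent of the
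event $(i,j)\in T\times S$. On that event it equals the guess made in
the run on $T\times S$. Hence $p^2$ times the expected number of wrong
entries of $h$ equals the expected number of misses in that run. By
Lemma~\ref{lem:select}, the latter is at most
\[
2s^2p(\abs A+\abs B)\ln(3nN)+2p^2\abs U .
\]
Divide by $p^2$, average over $P,P'$, and use Lemma~\ref{lem:cross} and
$N\le(n+1)^{2r}$.
\end{proof}

Complexity analysis: Each update has norm at most $1$, so
$\norm{\Theta_e}_2\le n^2$. A Taylor polynomial of degree $\Or(n^2)$
therefore suffices in line 3. The at most $n^2$ runs that define $h$
take $Nn^{\Or(1)}=n^{2r+\Or(1)}$ operations and no \textsf{matvec}s.

\subsection{Peeling algorithm: outline and preparation}
\label{sec:outline}

Set
\begin{gather*}
\ell=\lceil2\log_2n\rceil,\qquad\Lambda=2\lfloor\log_2n\rfloor+2,
\qquad R=\lceil\log_2n\rceil,\\
p=\frac1{4\Lambda R},\qquad D=\lceil32\kappa/p\rceil .
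\end{gather*}
There are $\ell$ levels, numbered from $0$. Each level has $\Lambda$
stages, and each stage has $R$ trials. For every trial we draw four
$p$-samples of $\{1,\dots,n\}$, two for rows and two for columns. All
random choices are independent.

Let $A_0=B_0=\{1,\dots,n\}$. Let $A_{a+1}$ consist of the elements of
$A_a$ that lie in some row sample of level $a$. Define $B_{b+1}$ from
$B_b$ and the column samples of level $b$. An index survives a level
with probability at most $2\Lambda Rp=1/2$. So $A_\ell$ and $B_\ell$
are both empty with probability at least $1-2/n$.

For each level $b$ and stage $t$, draw a sketching matrix
$\Omega_{b,t}$ with parameter $D$, and set its rows outside $B_b$ to
zero. Draw $\Psi_{a,t}$ in the same way, with $A_a$ in place of $B_b$.
The test vectors are the columns of these matrices. We compute all the
products $G\Omega_{b,t}$ and $G^{\TT}\Psi_{a,t}$, and make no further
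use of the black box.

The algorithm has one \emph{step} for each pair $0\le a,b<\ell$, taken
in decreasing order of $a+b$. Step $(a,b)$ recovers $G(A_a,B_b)$ from
approximations to $G(A_{a+1},B_b)$ and $G(A_a,B_{b+1})$. The last step,
$(0,0)$, recovers $G$.

\subsection{Peeling algorithm: details}\label{sec:details}

\subsubsection{One step}

Let $w\ge\delta$, and let $X$ be a matrix with
$\norm{X-G}_{\max}\le w$. Algorithm~\ref{alg:step} reads $X$ only on
$A_{a+1}\times B_b$ and $A_a\times B_{b+1}$. It maintains an active
submatrix $A\times B$, outside of which the output $Y$ has already been
assigned.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set $A=A_a$ and $B=B_b$;
\FOR{$t=1,2,\dots$, while $A$ and $B$ are nonempty}
\STATE If $\abs A<\abs B$, carry out lines 4--10 with rows and columns
exchanged and with $\Psi_{a,t}$ in place of $\Omega_{b,t}$;
\FOR{each of the $R$ trials of stage $t$}
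\STATE Compute $h$ for $X(A,B)$, with $2w$ in place of $\delta$. Use
this trial's row samples of level $a$ and column samples of level $b$,
intersected with $A$ and $B$;
\STATE For each $i\in A$, let $y_i$ be the vector equal to
$G(i,\cdot)-h(i,\cdot)$ on $B$, to $G(i,\cdot)-Y(i,\cdot)$ on
$B_b\setminus B$, and to $0$ elsewhere;
\STATE Obtain $y_i^{\TT}\Omega_{b,t}$ from $G\Omega_{b,t}$ by
subtraction, and decode it to $\widehat y_i$ and $\nu_i$;
\ENDFOR
\STATE For each $i\in A$, keep the trial with the least $\nu_i$;
\STATE For the $\lceil\abs A/2\rceil$ rows with the least $\nu_i$, set
$Y(i,B)=h(i,B)+\widehat y_i(B)$ and remove $i$ from $A$;
\ENDFOR
\end{algorithmic}
\caption{Step $(a,b)$: construct $Y\approx G(A_a,B_b)$}
\label{alg:step}
\end{algorithm}

Each stage replaces $\abs A$ or $\abs B$ by half its value, rounded
down. So the algorithm stops within $\Lambda$ stages, and then all of
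$Y$ is assigned.

\begin{lemma}\label{lem:step}
There is an absolute constant $c_0$ with the following property. For
fixed $X$, $A_a$ and $B_b$, with probability $1-\Or(n^{-2}\log n)$,
\[
\norm{Y-G(A_a,B_b)}_{F}\le n^{c_0}w .
\]
\end{lemma}

\begin{proof}
Let $E_t$ be the Frobenius norm of the error on the entries assigned in
stages $1,\dots,t$, so that $E_0=0$. Consider stage $t$ and condition
on the earlier stages. This fixes $A$ and $B$, and the samples and
sketches of stage $t$ are independent of them. By symmetry, assume
$\abs A\ge\abs B$.

The matrix $X(A,B)$ has an $(r,s,2w)$-cover. By
Proposition~\ref{prop:guess} and Markov's inequality, a trial produces
at most $8\kappa\abs A/p\le D\abs A/4$ wrong entries with probability
at least $3/4$. So some trial does, except with probability
$4^{-R}\le n^{-2}$. The vectors $y_i$ do not depend on $\Omega_{b,t}$.
Hence \eqref{eq:sparse} holds for all rows and trials, except with
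probability $Rn^{-3}$. Assume that neither failure occurs.

In the successful trial, fewer than $\abs A/4$ rows have more than $D$
wrong entries. Also, fewer than $\abs A/4$ rows have a squared error
above $4E_{t-1}^2/\abs A$ on $B_b\setminus B$. At an entry that is not
wrong, $\abs{h-G}\le18r^2nw+w\le19n^3w$. Thus at least
$\lceil\abs A/2\rceil$ rows satisfy
\[
\tail_D(y_i)^2\le\rho^2:=4E_{t-1}^2/\abs A+n(19n^3w)^2 .
\]
By \eqref{eq:sparse}, these rows have $\nu_i\le2C\rho$. The same bound
then holds for every row selected in line 10. By \eqref{eq:sparse}
again, each selected row is assigned with error at most $4C\rho$.
Summing over these rows gives
\[
E_t^2\le C'(E_{t-1}^2+n^8w^2)
\]
with an absolute constant $C'$. There are at most
$\Lambda\le4\log_2n$ stages, so the final error is at most $n^{c_0}w$.
A union bound over the stages gives the stated probability.
\end{proof}

\subsubsection{All steps}

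Lemma~\ref{lem:step} requires an input $X$ that is independent of the
randomness used in the step. The errors of earlier steps do depend on
that randomness. We remove the dependence by rounding.

Put $w_{2\ell}=\delta$ and $w_k=n^{c_0+4}w_{k+1}$ for $0\le k<2\ell$.
Draw independent offsets $\theta_k$ uniformly from $[0,1)$. Let
$X^{(k)}$ be $G$ with each entry rounded down to the grid
$w_k(\mathbb{Z}+\theta_k)$, so that
$\norm{X^{(k)}-G}_{\max}\le w_k$. With $k=a+b$, step $(a,b)$ runs
Algorithm~\ref{alg:step} with $w=w_{k+1}$ and then rounds $Y$ down to
the $k$th grid. If $\delta=0$, there is no rounding and $X^{(k)}=G$.

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Call the run of step $(a,b)$ on the input $X^{(a+b+1)}$ its
\emph{ideal run}. Condition on the offsets and on $A_a,B_b$. This fixes
the input, while the row samples of level $a$, the column samples of
level $b$ and the sketches keep their distribution. So
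Lemma~\ref{lem:step} applies to each ideal run. By a union bound, the
following all hold with probability $1-\Or(1/n)$:
\begin{enumerate}
\item The sets $A_\ell$ and $B_\ell$ are empty.
\item Every ideal run has error at most
  $n^{c_0}w_{k+1}=n^{-4}w_k$, where $k=a+b$.
\item If $\delta>0$, then for every $k$ no entry of $G$ is within
  $n^{-4}w_k$ of the $k$th grid. This fails with probability at most
  $2n^{-2}$ for each $k$.
\end{enumerate}
On this event, step $(a,b)$ returns exactly $X^{(a+b)}(A_a,B_b)$. We
see this by downward induction on $k=a+b$. Each of the two inputs of
the step is either empty, by (1), or a submatrix of $X^{(k+1)}$, by the
induction hypothesis. So the actual run is the ideal run. By (2) and
(3), its output rounds to $X^{(k)}$.

The last step returns $\widehat G=X^{(0)}$. Its error is at most
$w_0=n^{2\ell(c_0+4)}\delta=n^{\Or(\log n)}\delta$.

There are $2\ell\Lambda$ sketching matrices with $\Or(D\log n)$ columns
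each, and $D=\Or(\kappa\log^2n)$. The number of \textsf{matvec}s is
therefore
\begin{equation}\label{eq:count}
\Or(\kappa\log^5n)=\Or(rs^2\log^6n).
\end{equation}
The work is dominated by $\ell^2\Lambda R$ evaluations of $h$, which
take $n^{2r+\Or(1)}$ operations in all.
\end{proof}

\subsection{Peeling algorithm: a variant with fewer products}
\label{sec:variant}

The second factor of $s$ comes only from Lemma~\ref{lem:select}. With
unlimited computation, we can replace Algorithm~\ref{alg:select} by the
weighted majority method \cite{LW}.

A cover has at most $ns\le n^2$ blocks. Call a pair $(e,k)$, with $e$ a
candidate and $1\le k\le n^2$, a \emph{label}. A \emph{hypothesis}
assigns a set of at most $s$ labels to each index in $T\sqcup S$. There
are at most $H=(n^2N+1)^{s(\abs T+\abs S)}$ hypotheses. At $(i,j)$, a
hypothesis proposes $X_e(i,j)$, where $(e,k)$ is the first label shared
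by $i$ and $j$, or $0$ if there is none. One hypothesis describes the
blocks $I'_\alpha\times J'_\alpha$ and their candidates. Its proposals
are within $\tau$ of $X$ outside $U$.

Start with unit weights, and guess the least weighted median $v$ of the
proposals. After a miss, halve the weight of every hypothesis whose
proposal is not strictly on the same side of $v$ as $X(i,j)$. This
multiplies the total weight by at most $3/4$. The distinguished
hypothesis loses weight only at entries of $U$. So the number $m$ of
misses satisfies $(3/4)^mH\ge2^{-\abs{U\cap(T\times S)}}$, and hence
\[
m\le Crs(\abs T+\abs S)\log n+C\abs{U\cap(T\times S)} .
\]
The proof of Proposition~\ref{prop:guess} now gives
$\kappa=Crs\log n$. The rest of the argument is unchanged, and
\eqref{eq:count} becomes $\Or(rs\log^6n)$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Examples and a lower bound}\label{sec:examples}

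We first apply the theorem to the matrices of \cite{LLY}. An
$\mathcal{H}^1$-matrix in their sense has $\Or(\log n)$ blocks in each
row and column. Its near-field blocks have bounded size. For every
$\eta\in(0,1/2)$, its other blocks have approximations of rank
$\Or(\log\eta^{-1})$ with relative $2$-norm error $\eta$. We regard the
constants in these bounds as fixed and known.

\begin{cor}\label{cor:sum}
Fix $q$. Let $G_1,\dots,G_q$ satisfy $\norm{G_t}_2\le1$, and suppose
that each becomes an $\mathcal{H}^1$-matrix after its own unknown
permutation. Let $0<\varepsilon<1$ and
$r=\log\varepsilon^{-1}+\log^2n$. With probability $1-\Or(1/n)$, the
sum $G_1+\dots+G_q$ can be recovered to $2$-norm error $\varepsilon$
from $\Or(r\log^{2q+6}n)$ nonadaptive products in $n^{\Or(r)}$
operations. The same holds for the entrywise product, with $r^q$ in
place of $r$.
\end{cor}

\begin{proof}
Take $\eta=\varepsilon n^{-c\log n}$ with a large constant $c$. Each
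$G_t$ has an $(\Or(r),\Or(\log n),\eta)$-cover. Intersect one block
from each cover in all possible ways. The nonempty intersections cover
the matrix, and each row or column meets $\Or(\log^qn)$ of them. On
each intersection, the sum is entrywise within $\Or(\eta)$ of a matrix
of rank $\Or(r)$. The entrywise product is within $\Or(\eta)$ of a
matrix of rank $\Or(r^q)$. Apply Theorem~\ref{thm:main} and the bound
$\norm{\cdot}_2\le n\norm{\cdot}_{\max}$.
\end{proof}

Such sums cannot be handled by finding a better tree. In a format based
on a cluster tree, any two row sets $I_\alpha$ are nested or disjoint.
The following matrix is the sum of two one-dimensional Green's
functions.

\begin{prop}\label{prop:notree}
Let $n=m^2$, index the rows and columns by $\{1,\dots,m\}^2$, and put
\[
G\bigl((a,b),(a',b')\bigr)=\min(a,a')+\min(b,b').
\]
Then $G$ has a $(2,\Or(\log^2n),0)$-cover. Every $(r,s,0)$-cover of $G$
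whose row sets are pairwise nested or disjoint satisfies
$r^2s^3\ge\sqrt n/2$.
\end{prop}

\begin{proof}
The matrix $\min(a,a')$ has rank one on each off-diagonal block of a
dyadic partition of $\{1,\dots,m\}$. Intersecting the two resulting
covers proves the first claim.

For the second, let $S$ consist of the columns $(a',1)$ and $(1,b')$.
At most $2sm$ blocks meet $S$. Group the rows by the smallest row set,
among these blocks, that contains them. There are at most $2sm$ groups.
Among the blocks that meet $S$, all rows of a group lie in the same
ones, and there are at most $s$ of those. So a group has rank at most
$rs$ on $S$.

On the columns $(a',1)$, the row $(a,b)$ equals $\min(a,\cdot)+1$.
These $m$ vectors are linearly independent, because they form a
positive definite matrix. So a group contains at most $rs$ values of
$a$, and likewise of $b$. It follows that $m^2\le2sm(rs)^2$.
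\end{proof}

Thus every exact tree format for this matrix has
$rs=\Omega(n^{1/6})$. Theorem~\ref{thm:main} recovers it exactly, under
any unknown permutation, from $\Or(\log^{10}n)$ products in polynomial
time. Finally, a standard Gaussian argument shows that the count in
Section~\ref{sec:variant} is nearly optimal.

\begin{prop}\label{prop:lower}
Let $s\ge2$ and $m=(s-1)r\le n$. An adaptive randomized algorithm that
recovers every matrix with an $(r,s,0)$-cover exactly, with probability
at least $1/2$, needs at least $m$ products in the worst case.
\end{prop}

\begin{proof}
Let $G$ have independent Gaussian entries in its leading $m\times m$
submatrix and zeros elsewhere. Cut that submatrix into $r\times r$
blocks, and cover the rest by at most two zero blocks. This is an
$(r,s,0)$-cover. Fewer than $m$ products reveal fewer than $m^2$ linear
functionals of the Gaussian entries. Conditioned on the answers, these
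entries are Gaussian on an affine space of positive dimension. Any
output is then correct with probability zero.
\end{proof}

\section{Conclusions and future work}

Low rank and a small number of blocks in each row and column are enough
to recover a matrix from few products. The blocks need not be known,
nested or disjoint, and the test vectors can be fixed in advance. Up to
logarithms, the number of products needed is $rs$. With about $rs^2$
products, recovery takes polynomial time for each fixed rank.

These are complexity bounds in exact arithmetic, and we report no
numerical experiments. When a tree is available, ordinary peeling is
far cheaper. Three questions remain open. The first is whether the time
can be made polynomial in $r$ as well as $n$, and whether an efficient
algorithm needs the second factor of $s$. The second is whether the
error factor $n^{\Or(\log n)}$ can be made polynomial while the number
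of products stays polylogarithmic. The third is whether one can also
find a cover efficiently, and so obtain a fast way to apply the
recovered matrix.

\begin{thebibliography}{99}
\bibitem{LLY} L. Lin, J. Lu, L. Ying, Fast construction of hierarchical
matrix representation from matrix-vector multiplication, J. Comput.
Phys. 230 (2011) 4071--4087.
\bibitem{CCF} M. Charikar, K. Chen, M. Farach-Colton, Finding frequent
items in data streams, ICALP 2002.
\bibitem{GI} A. Gilbert, P. Indyk, Sparse recovery using sparse
matrices, Proc. IEEE 98 (2010) 937--947.
\bibitem{LM1} J. Levitt, P.-G. Martinsson, Randomized compression of
rank-structured matrices accelerated with graph coloring,
arXiv:2205.03406.
\bibitem{Chen} T. Chen, F. D. Keles, D. Halikias, C. Musco, C. Musco,
D. Persson, Near-optimal hierarchical matrix approximation from
matrix-vector products, arXiv:2407.04686.
\bibitem{LM2} J. Levitt, P.-G. Martinsson, Linear-complexity black-box
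randomized compression of rank-structured matrices, arXiv:2205.02990.
\bibitem{HT} D. Halikias, A. Townsend, Structured matrix recovery from
matrix-vector products, arXiv:2212.09841.
\bibitem{Yes} A. Yesypenko, Quasi-optimal randomized recovery of
$\mathcal{H}^2$ matrices, arXiv:2610.04574.
\bibitem{GOFMM} C. D. Yu, J. Levitt, S. Reiz, G. Biros,
Geometry-oblivious FMM for compressing dense SPD matrices,
arXiv:1707.00164.
\bibitem{Tyr} E. Tyrtyshnikov, Mosaic-skeleton approximations, Calcolo
33 (1996) 47--57.
\bibitem{Amsel} N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde,
C. Musco, C. Musco, D. Persson, Query efficient structured matrix
learning, arXiv:2507.19290.
\bibitem{MR} C. Musco, I. Ramesh, Nearly instance optimal sparse matrix
approximation from matrix-vector products, arXiv:2606.12179.
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A
theory of pseudoskeleton approximations, Linear Algebra Appl. 261
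(1997) 1--21.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng,
A. Sidford, Uniform sampling for matrix approximation, ITCS 2015.
\bibitem{War} M. K. Warmuth, Winnowing subspaces, ICML 2007.
\bibitem{HKS} E. Hazan, S. Kale, S. Shalev-Shwartz, Near-optimal
algorithms for online matrix prediction, COLT 2012.
\bibitem{HPP} M. Herbster, S. Pasteris, M. Pontil, Mistake bounds for
binary matrix completion, NIPS 2016.
\bibitem{HLW} D. Haussler, N. Littlestone, M. K. Warmuth, Predicting
$\{0,1\}$-functions on randomly drawn points, Inform. and Comput. 115
(1994) 248--292.
\bibitem{SZ} M. Saks, S. Zhou,
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, J. Comput.
System Sci. 58 (1999) 376--403.
\bibitem{LW} N. Littlestone, M. K. Warmuth, The weighted majority
algorithm, Inform. and Comput. 108 (1994) 212--261.
\end{thebibliography}

\end{document}
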